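# What Does Balance Cost? Sharp Posterior Rates for Balanced Random Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition priors without the "rich-get-richer" property have been proposed as noninformative defaults and as a cure for spurious small clusters. We determine the statistical cost of this choice when the data come from a mixture of $m\ge2$ components. For almost every vector of mixture weights, no sequence of balance-seeking or balance-neutral exchangeable priors gives a posterior that contracts faster than $n^{-m/(3m-1)+o(1)}$. In the worst case the barrier is $n^{-1/3}$, whereas the Dirichlet process attains $n^{-1/2}$ up to a logarithm. The bounds assume neither projectivity nor a product form, and they allow any prior on the number of clusters. Their exponents are attained whenever that prior is diffuse, and for almost every weight vector the posterior then splits the data into $n^{(m-1)/(3m-1)+o(1)}$ clusters. We also find the exponents that connect this regime to projective Gibbs partitions. Finally, we show that the balance-neutral posterior chooses its number of clusters by solving a Diophantine approximation problem. When two weights are in the golden ratio, it concentrates on Fibonacci numbers.

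## 1. Introduction

The prior on the partition has a lasting effect in Bayesian clustering. Dirichlet process (DP) and Pitman–Yor mixtures produce extra clusters even when the data come from a finite mixture (Miller & Harrison, 2014), and so do many related models (Alamichel et al., 2024). Small extra clusters are often attributed to the "rich-get-richer" property. This has motivated priors and estimators that weaken it (Wallach et al., 2010; Poux-Médard et al., 2021; Franzolini & Rebaudo, 2024).

Lee & Sang (2022) made the property precise. They classified exchangeable partitions as balance-averse, balance-neutral or balance-seeking, and introduced the B-sequence to measure the strength of the preference. They also identified the projective balance-neutral models and suggested them as noninformative priors. Their theorems concern the prior, and they raise three questions about the posterior.

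First, how much *accuracy* is lost by favoring balance? For the DP and the mixture of finite mixtures (MFM; Miller & Harrison, 2018), posterior contraction at a finite mixture is well understood, and the density is recovered at a nearly parametric rate (Ghosal & van der Vaart, 2001; Guha et al., 2021; Ascolani, 2026). This theory works with a random mixing measure that generates conditionally independent data. Balance-seeking models are generally not projective and have no such measure. To our knowledge, no contraction rate is known for them.

Second, *how many clusters* does a balanced posterior produce? One might expect fewer than the DP, since singletons are penalized. However, a prior that prefers equal sizes can also fit unequal components by cutting them into many equal pieces.

Finally, *how much* balance can be added safely? The B-sequence of the DP and the MFM tends to $-1$, while the neutral model has B-sequence zero. Many priors lie between them.

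**Scope and Contributions.** First, we find the best contraction rate available to balance-seeking and balance-neutral priors, up to a factor $\sqrt{\log n}$, at every irrational weight vector (Theorem 3.2). Second, we find the exact exponents of the error and of the number of clusters, including for priors whose B-sequence approaches $-1$ at a polynomial rate slower than $1/s$ (Theorem 3.4). Third, we derive the leading term of the log marginal likelihood of the neutral model, which identifies the numbers of clusters that it selects (Theorem 4.1). The first two results rest on a posterior bound valid for every finitely exchangeable partition prior (Proposition A.3).

## 2. Backgrounds

### 2.1 Notations

Let $\Pi_n$ be a finitely exchangeable random partition of $[n]$, with exchangeable partition probability function (EPPF) $p^{(n)}$ and $K_n^+$ clusters. No relation between the EPPFs for different $n$ is assumed. Let $\mathcal C_n^k$ be the set of $k$-tuples $\boldsymbol n=(n_1,\dots,n_k)$ of positive integers with sum $n$, so that $|\mathcal C_n^k|\le n^k$. When the clusters are labeled in uniformly random order, their sizes have probability mass function

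$$\pi(\boldsymbol n)=\frac{n!}{k!\prod_j n_j!}\,p^{(n)}(\boldsymbol n).\tag{1}$$

We write $\Delta=\Delta(\boldsymbol n)=\sum_j|n_j/n-1/k|$ for the distance from equal sizes. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Balancedness

For $\boldsymbol n,\boldsymbol n'\in\mathcal C_n^k$, write $\boldsymbol n\preceq\boldsymbol n'$ if $\boldsymbol n'$ is at least as balanced as $\boldsymbol n$ in the reverse dominance order. Equivalently, $\sum_j(n'_j-h)_+\le\sum_j(n_j-h)_+$ for every integer $h$.

Following Lee & Sang (2022), an EPPF is *balance-seeking* if $\boldsymbol n\preceq\boldsymbol n'$ implies $p^{(n)}(\boldsymbol n)\le p^{(n)}(\boldsymbol n')$. It is *balance-averse* if the reverse inequality holds, and *balance-neutral* if both hold. A *Gibbs partition* has EPPF $V_{n,k}\prod_jW_{n_j}$. It reallocates a datapoint to a cluster of size $s$ with weight $W_{s+1}/W_s$, and its *B-sequence* is

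$$B_s=-s(\log W_{s+1}-2\log W_s+\log W_{s-1}),\qquad s\ge2.$$

### 2.3 Mixture Models

Given $\Pi_n$, the clusters receive independent parameters $\theta_j\sim P_0$ on $\Theta\subset\mathbb R^d$. The observations in cluster $j$ are independent with density $f_{\theta_j}$. We assume the following.

- **(M1)** $\Theta$ is compact and convex with nonempty interior. The density of $P_0$ is bounded away from $0$ and $\infty$ on $\Theta$.
- **(M2)** $f_\theta(x)$ is positive and three times continuously differentiable in $\theta$. The envelope $M(x)=\max_{|\alpha|\le3}\sup_{\theta,\theta'\in\Theta}|\partial_\theta^\alpha f_\theta(x)|/f_{\theta'}(x)$ satisfies $\sup_\theta\int M^4f_\theta<\infty$.
- **(M3)** The functions $\theta\mapsto\int Tf_\theta$, with $T$ bounded and measurable, are dense in $C^2(\Theta)$.

Condition (M3) is a form of strong identifiability (Chen, 1995). Both kernel conditions hold for Gaussian location kernels in any dimension, and for Poisson kernels with $\Theta\subset(0,\infty)$. In these cases $M(x)\le Ce^{C|x|}$. Moreover, every polynomial in $\theta$ has a polynomial unbiased estimator, and truncating it gives (M3).

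Write $f_G=\int f_\theta\,G(d\theta)$. The data $X_1,\dots,X_n$ are independent draws from $f_*=f_{G_*}$, where $G_*=\sum_{i=1}^mw_i\delta_{a_i}$. Here $m\ge2$, all $w_i>0$, and the $a_i$ are distinct interior points of $\Theta$. A posterior draw has fitted mixing measure and error

$$G_n=\sum_j\frac{n_j}{n}\delta_{\theta_j},\qquad \mathrm{err}_n=\|f_{G_n}-f_*\|_1.$$

We say that a statement holds *a posteriori* if its posterior probability tends to one, in probability under $f_*$.

### 2.4 Rational Approximation of the Weights

With $k$ equal clusters, only weights with denominator $k$ can be represented. Define

$$\beta_k=\beta_k(w)=\min\Big\{\sum_{i=1}^m\Big|\frac{\ell_i}k-w_i\Big|:\ \ell\in\mathbb Z_{\ge0}^m,\ \sum_i\ell_i=k\Big\},$$

$$r_t(w)=\min_{k\ge1}\Big\{\beta_k(w)+\sqrt{k/t}\Big\}.\tag{2}$$

Put $\nu=m/(m-1)$. Call $w$ *typical* if $\inf_kk^{\nu+\eta}\beta_k(w)>0$ for every $\eta>0$.

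**Lemma 2.1.**

(a) Lebesgue-almost every $w$ in the simplex is typical.

(b) For typical $w$, $\min_{k\le N}\beta_k=N^{-\nu+o(1)}$ and $r_n(w)=n^{-m/(3m-1)+o(1)}$.

(c) $\sup_wr_n(w)\asymp n^{-1/3}$.

(d) If some $w_i$ is irrational, then $nr_n(w)^2\to\infty$.

These are standard facts of Diophantine approximation, and a proof is included in Appendix C. The same arithmetic appears when a law is approximated by equally weighted atoms (Xu & Berger, 2019).

## 3. The Cost of Balance

### 3.1 What If the Rich Do Not Get Richer?

We work with a class that contains all balance-seeking models and many balance-averse ones.

**Definition 3.1.** Let $0\le\tau<1$. A sequence of EPPFs is *$\tau$-balancing* if there are constants $b>0$ and $\kappa\ge0$, and a function $\varphi:\mathbb N\to\mathbb R$, such that

$$\varphi(s+1)-2\varphi(s)+\varphi(s-1)\ge b\,s^{-1-\tau}\qquad(s\ge2)$$

and, for all $k\le n$ and all $\boldsymbol n\preceq\boldsymbol n'$ in $\mathcal C_n^k$,

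$$\pi(\boldsymbol n')\ge\pi(\boldsymbol n)\exp\Big\{\sum_j\varphi(n_j)-\sum_j\varphi(n_j')-\kappa k\Big\}.\tag{3}$$

The sequence is *diffuse* if $\mathbb P(K_n^+=k)\ge n^{-Ck}$ for all $n\ge2$ and $1\le k\le\sqrt n$.

**Examples.** By (1), every balance-seeking or balance-neutral sequence is $0$-balancing, with $\varphi(s)=\log s!$ and $\kappa=0$. This includes the Poisson and binomial cluster-size models of Lee & Sang (2022, Section 4), with any hyperprior.

For a Gibbs partition with positive weights, the second difference of $\log(s!/W_s)$ is

$$\log(1+1/s)+B_s/s=\{1+B_s+O(1/s)\}/s.\tag{4}$$

Hence the partition is $\tau$-balancing if $1+B_s\ge cs^{-\tau}$ for all large $s$. To obtain $\varphi$, change finitely many values of $\log(s!/W_s)$. In particular, reallocation weights $s^\rho$ with $\rho<1$ give $0$-balancing models. Diffuseness is a separate requirement, which can always be met by the choice of $V_{n,k}$.

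Our first theorem identifies (2) as the best rate available to this class. All proofs are deferred to the appendices.

**Theorem 3.2.** Let the prior be $0$-balancing, for example balance-seeking or balance-neutral. The weights $w$ may depend on $n$. There are constants $c,C$, independent of $w$, with the following properties.

(a) If $nr_n(w)^2\to\infty$, then a posteriori

$$\mathrm{err}_n\ \ge\ c\Big\{\beta_{K_n^+}(w)+\sqrt{K_n^+/n}\Big\}\ \ge\ c\,r_n(w).\tag{5}$$

(b) If the prior is diffuse, then a posteriori

$$\mathrm{err}_n\le C\,r_{n/\log n}(w)\le C\,r_n(w)\sqrt{\log n}.$$

By Lemma 2.1, the optimal rate in this class is $n^{-m/(3m-1)+o(1)}$ for almost every $w$. In the worst case over $w$ it is $n^{-1/3}$, up to a logarithmic factor.

The two terms in (5) describe two ways to lose accuracy. With few clusters, the prior pulls the fitted weights toward fractions with a small denominator. With many clusters, the redundant parameters spread around the true atoms and inflate the fitted components. Part (a) places no condition on the prior of $K_n^+$. Even an oracle that knows $w$ and $n$ cannot choose this prior so as to avoid both losses.

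The usual rich-get-richer models have no such barrier. The next statement agrees with the known rates cited in Section 1. We include it to make the comparison in the same loss.

**Proposition 3.3.** For a DP, a Pitman–Yor process, or an MFM that gives positive probability to $m$ components, $\mathrm{err}_n\le C\sqrt{\log n/n}$ a posteriori.

### 3.2 How Many Clusters?

**Theorem 3.4.** Fix a typical $w$. Let the prior be diffuse and satisfy one of the following conditions.

(i) It is $0$-balancing. In this case put $\tau=0$.

(ii) It is a Gibbs partition with positive weights and $1+B_s\asymp s^{-\tau}$ as $s\to\infty$, for some $0<\tau<1$.

Set

$$\gamma=\frac{(1-\tau)(m-1)}{(1-\tau)(m-1)+2m}.$$

Then for every $\eta>0$, a posteriori,

$$n^{\gamma-\eta}\le K_n^+\le n^{\gamma+\eta},\qquad n^{-(1-\gamma)/2-\eta}\le\mathrm{err}_n\le n^{-(1-\gamma)/2+\eta},\qquad\Delta\le\eta.$$

Thus every diffuse balance-seeking prior has the same exponent $\gamma=(m-1)/(3m-1)$, however strongly it favors balance. Since $\Delta\to0$ and $K_n^+\to\infty$, even the largest cluster contains a vanishing fraction of the data. Discarding small clusters therefore cannot repair the partition.

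**Examples.** The reallocation weight $s+s^{1-\tau}$ has $1+B_s\sim\tau s^{-\tau}$, so it falls under (ii). It is balance-averse and asymptotically equivalent to the DP weight $s$. Nevertheless, it yields polynomially many clusters for every $\tau\in(0,1)$. The exponent vanishes as $\tau\to1$, where the weight becomes the MFM weight $s+1$. Table 1 lists the case $m=2$.

*Table 1. Two components with typical weights and a diffuse prior, up to factors $n^{o(1)}$. The last entry uses the MFM consistency result of Guha et al. (2021).*

| Prior | Error | Number of clusters |
|---|---|---|
| Balance-seeking or balance-neutral | $n^{-2/5}$ | $n^{1/5}$ |
| Gibbs, weight $s^\rho$ with $\rho<1$ | $n^{-2/5}$ | $n^{1/5}$ |
| Gibbs, weight $s+s^{1-\tau}$ with $0<\tau<1$ | $n^{-2/(5-\tau)}$ | $n^{(1-\tau)/(5-\tau)}$ |
| MFM, weight $s+1$ | at most $n^{-1/2}$ | $2$ |

## 4. Balance-neutral Random Partition Models

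### 4.1 A Selection Criterion

By Lee & Sang (2022, Theorem 3.6), the projective balance-neutral models are obtained by drawing a number of components $K\sim q$ and allocating the datapoints to them independently and uniformly. We assume $q(K)\ge e^{-CK\log(K+1)}$ for all $K\ge1$, as for a geometric or shifted Poisson law. The prior is then diffuse, because $\mathbb P(K_n^+=k)\ge q(k)\,k!/k^k$.

Let $\ell_i$ be the number of the $K$ component parameters whose nearest true atom is $a_i$. Thus $|\ell|:=\sum_i\ell_i=K$. For $v\in\mathbb R^m$, vectors $u_i\in\mathbb R^d$ and symmetric matrices $S_i$, define

$$\Psi(v,u,S)=\int\frac1{f_*}\Big[\sum_i\big\{v_if_{a_i}+u_i^\top\nabla f_{a_i}+\tfrac12\operatorname{tr}(S_i\nabla^2f_{a_i})\big\}\Big]^2,$$

where the derivatives are taken in $\theta$. Let $Q(v)$ be the minimum of $\Psi(v,u,S)$ over all $u_i$ and all positive semidefinite $S_i$. It is the cost of an error $v$ in the weights, after the components have been shifted and spread to compensate. Put

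$$J_n(\ell)=\frac n2\,Q\Big(\frac{\ell}{|\ell|}-w\Big)+\lambda|\ell|\log n-\log q(|\ell|),\qquad\lambda=\frac{dm}{6m-2},\tag{6}$$

and let $J_n^*$ be its minimum over nonzero $\ell\in\mathbb Z_{\ge0}^m$.

**Theorem 4.1.** Fix a typical $w$. The marginal likelihood of the balance-neutral model is

$$\prod_{i=1}^nf_*(X_i)\cdot\exp\{-(1+o_P(1))J_n^*\}.$$

For every $\eta>0$, a posteriori $K_n^+=K$ and $J_n(\ell)\le(1+\eta)J_n^*$.

The criterion (6) has the form of a Bayesian information criterion, but it selects a rational approximation of $w$.

### 4.2 Golden-ratio Weights

**Corollary 4.2.** Let $m=2$ and $w_1=(\sqrt5-1)/2$, and let $q$ be eventually nonincreasing. Then a posteriori $K_n^+$ is a Fibonacci number, and

$$K_n^+\asymp(n/\log n)^{1/5},\qquad\mathrm{err}_n\asymp(\log n/n)^{2/5}.$$

**Remark.** Rousseau & Mengersen (2011) showed that a large Dirichlet parameter makes an overfitted mixture duplicate components instead of emptying them. There the number of components is fixed. Here each duplicate buys a finer grid of weights, so the posterior keeps adding duplicates as $n$ grows.

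## 5. Concluding Remarks

Equal probabilities for all partitions with $k$ clusters amount to a strong statement about the mixture weights. We have shown that this statement, and every stronger preference for balance, costs a power of $n$ in accuracy at almost every weight vector. Under a diffuse prior it also produces polynomially many clusters. Both effects persist when $1+B_s\asymp s^{-\tau}$ with $\tau<1$, whereas the DP, the Pitman–Yor process and the MFM have $1+B_s=O(1/s)$.

The results concern the posterior itself, for finite mixtures with overlapping components and independent cluster parameters. They do not cover Gaussian kernels with unknown scale, which fail (M3). They also do not apply to entity resolution, where the true clusters are small and a balance-seeking prior may be correctly specified.

---

Appendix A reduces posterior statements to comparisons of prior mass. Appendix B makes these comparisons for balancing priors. Appendix C proves the results of the main text. The constants in Appendices A and B do not depend on $n$, $k$ or $w$.

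## A. Posterior Bounds Without Projectivity

### A.1 A Distance Between Mixing Measures

Partition $\Theta$ into the Voronoi cells $U_1,\dots,U_m$ of the true atoms. In the spirit of the Voronoi losses of Manole & Ho (2022), put

$$D(G)=\sum_i\Big\{|G(U_i)-w_i|+\Big|\int_{U_i}(\theta-a_i)\,dG\Big|+\int_{U_i}|\theta-a_i|^2\,dG\Big\}.$$

Taylor expansion about $a_i$ on each cell gives

$$\Big|\int g\,d(G-G_*)\Big|\le C\|g\|_{C^2}D(G),\qquad\text{and hence}\qquad|f_G/f_*-1|\le CM\,D(G).\tag{7}$$

**Lemma A.1.** There is a finite family $\mathcal T$ of bounded functions such that $D(G)\le C\max_{T\in\mathcal T}|\int T(f_G-f_*)|$ for all $G$. Consequently $D(G)\asymp\|f_G-f_*\|_1$.

*Proof.* The function $g_0(\theta)=\prod_i|\theta-a_i|^2$ vanishes at the atoms and is at least $c|\theta-a_i|^2$ on $U_i$. Choose smooth functions $\chi_i$ equal to one near $a_i$ and zero near the other atoms. Then $|1_{U_i}-\chi_i|\le Cg_0$. It follows that

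$$D(G)\le C\max_g\Big|\int g\,d(G-G_*)\Big|,$$

where $g$ ranges over $g_0$, the $\chi_i$, and the coordinates of $\chi_i(\theta)(\theta-a_i)$. By (M3), approximate each $g$ in $C^2$ by a function $\int Tf_\theta$. By (7), a sufficiently close approximation changes the right side by at most $D(G)/2$. This proves the first claim. The second follows from the first and (7). ∎

### A.2 A Lower Bound on the Likelihood

A *configuration* $\xi=(\boldsymbol n,\theta_1,\dots,\theta_k)$ has prior law $\pi(\boldsymbol n)P_0^{\otimes k}(d\theta)$. Write $D=D(\xi)$ for the distance of its fitted mixing measure. Let $L(\xi)$ be the density of the data given $\xi$, divided by $\prod_if_*(X_i)$. Let $\mathbb E_n$ denote the average over the data.

Given $\xi$, the data follow a permutation mixture, whose density is a permanent (see Han & Niles-Weed, 2024). We use two classical facts, combined as in Linial et al. (2000).

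- Every positive square matrix becomes doubly stochastic after positive row and column scalings (Sinkhorn, 1964).
- Every $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981).

**Lemma A.2.** There are a constant $C_0$ and random variables $R_n=O_P(1)$ such that, with probability tending to one,

$$\log L(\xi)\ge-C_0nD(\xi)^2-R_n\qquad\text{for all }\xi.$$

*Proof.* Put $e_n(\theta)=\mathbb E_n(f_\theta/f_*)-1$, which has mean zero together with its derivatives. For $|\alpha|\le2$, the functions $\partial^\alpha f_\theta/f_*$ are bounded by $M$ and are $CM$-Lipschitz in $\theta$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $\|e_n\|_{C^2}=O_P(n^{-1/2})$. Also $\mathbb E_nM^4\le C$ with probability tending to one, and we work on this event. Both facts are uniform in $w$, since $f_*\le\sum_if_{a_i}$.

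Let $G$ be the fitted mixing measure of $\xi$. List the parameters as $\vartheta_1,\dots,\vartheta_n$, repeating $\theta_j$ exactly $n_j$ times. The matrix $A_{il}=f_{\vartheta_l}(X_i)/\{nf_G(X_i)\}$ has unit row sums. By exchangeability, the parameters are assigned to the data in uniformly random order, so

$$L(\xi)=\frac{n^n}{n!}\operatorname{per}(A)\prod_{i=1}^n\frac{f_G}{f_*}(X_i).\tag{8}$$

*The product.* Put $z=f_G/f_*-1$. Since $1+z\ge1/M$, we have $\log(1+z)\ge z/(1+z)\ge z-Mz^2$. Moreover $\mathbb E_nz=\int e_n\,d(G-G_*)$. By (7), the logarithm of the product is at least $-Cn(\|e_n\|_{C^2}D+D^2)$.

*The permanent.* Write $A_{il}=x_i\tilde A_{il}y_l$ with $\tilde A$ doubly stochastic. For any doubly stochastic $\Gamma$ we have $\sum\Gamma_{il}\log(\Gamma_{il}/\tilde A_{il})\ge0$. Therefore

$$\log\Big\{\frac{n^n}{n!}\operatorname{per}(A)\Big\}\ge\sum_i\log x_i+\sum_l\log y_l\ge-\sum_{i,l}\Gamma_{il}\log\frac{\Gamma_{il}}{A_{il}}.\tag{9}$$

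Let the column sums of $A$ be $1+s_l$, so that $\sum_ls_l=0$. Since $s_l=e_n(\vartheta_l)-\mathbb E_n(zf_{\vartheta_l}/f_G)$, we have

$$s:=\max_l|s_l|\le\|e_n\|_{C^2}+CD.$$

Put $h_i=1/M(X_i)$ and $\bar h=n^{-1}\sum_ih_i$. Then $A_{il}\ge h_i/n$, and $\bar h\ge1/\mathbb E_nM\ge c$.

If $s\le\bar h$, take $\Gamma_{il}=A_{il}-h_is_l/(n\bar h)$. This matrix is nonnegative and doubly stochastic, and

$$\sum\Gamma_{il}\log\frac{\Gamma_{il}}{A_{il}}\le\sum\frac{(\Gamma_{il}-A_{il})^2}{A_{il}}\le\frac{ns^2}{\bar h}.$$

If $s>\bar h$, take $\Gamma_{il}=1/n$. The same sum is then at most $n\mathbb E_n\log M\le Cn\le C'ns^2$.

Combining these bounds with (8) and (9) gives $\log L(\xi)\ge-Cn(D^2+\|e_n\|_{C^2}^2)$. ∎

### A.3 From Prior Mass to Posterior Mass

Define the deterministic quantities

$$Z_{n,k}=\int_{\{K_n^+=k\}}e^{-C_0nD^2}\,d\mathbb P,\qquad Z_n=\sum_kZ_{n,k},$$

where $\mathbb P$ is the prior. With Lemma A.2 in place, the arguments of Ghosal et al. (2000) and Castillo (2008) apply.

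**Proposition A.3.** For any sequence of finitely exchangeable partition priors, the following hold.

(a) If $E_n$ are sets of configurations with $\mathbb P(E_n)=o(Z_n)$, then $\xi\notin E_n$ a posteriori.

(b) If $n\varepsilon_n^2\to\infty$ and $\log(1/Z_n)=O(n\varepsilon_n^2)$, then $D\le C\varepsilon_n$ a posteriori.

*Proof.* With probability tending to one, the posterior probability of $E_n$ is at most $e^{R_n}Z_n^{-1}\int_{E_n}L\,d\mathbb P$. The integral has expectation $\mathbb P(E_n)$ under $f_*$, so Markov's inequality gives (a).

For (b), let $H$ be a large constant. Reject $f_*$ when $\max_{T\in\mathcal T}|\mathbb E_nT-\int Tf_*|>H\varepsilon_n$. By Hoeffding's inequality, this has probability at most $Ce^{-cH^2n\varepsilon_n^2}$ under $f_*$.

Given $\xi$ and the allocation, the data are independent and $\mathbb E_nT$ has mean $\int Tf_{G_n}$. If $D>CH\varepsilon_n$, Lemma A.1 shows that one of these means differs from $\int Tf_*$ by more than $2H\varepsilon_n$. The probability of acceptance under such a $\xi$ then obeys the same exponential bound. Hence

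$$1\{\text{accept}\}\int_{\{D>CH\varepsilon_n\}}L\,d\mathbb P$$

has expectation $o(Z_n)$ when $H$ is large. Conclude as in (a). ∎

## B. Comparisons of Prior Mass

Let the prior be $\tau$-balancing. Fix $k\le n$, and put $\mu=n/k$ and $h=\lfloor\mu\rfloor$. Extend $\varphi$ linearly between integers. Adding an affine function to $\varphi$ does not change (3), so we may assume $\varphi(h)=\varphi(h+1)=0$. Then $\varphi\ge0$ and $\varphi(\mu)=0$. Write $\Phi(\boldsymbol y)=\sum_j\varphi(y_j)$.

Summing second differences gives, for integers $1\le s<h$,

$$\varphi(s)-\varphi(s+1)\ge b\sum_{u=s+1}^hu^{-1-\tau}.\tag{10}$$

Thus $\varphi(s)\ge\frac b2\mu^{-1-\tau}(h-s)_+^2$. Now $(h-s)_+^2\ge\frac12(\mu-s)_+^2-1$ and $\sum_j(\mu-n_j)_+=n\Delta/2$. The Cauchy–Schwarz inequality yields

$$\Phi(\boldsymbol n)\ge\tfrac b{16}\,\mu^{-\tau}n\Delta^2-bk.\tag{11}$$

Let $\boldsymbol n^\circ\in\mathcal C_n^k$ have all its entries in $\{h,h+1\}$. Then $\Phi(\boldsymbol n^\circ)=0$, and $\boldsymbol n\preceq\boldsymbol n^\circ$ for every $\boldsymbol n$. By (3),

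$$\pi(\boldsymbol n)\le e^{\kappa k-\Phi(\boldsymbol n)}\pi(\boldsymbol n^\circ).\tag{12}$$

Finally, take $\ell_i=\#\{j:\theta_j\in U_i\}$ in the definition of $\beta_k$. This shows that every configuration with $k$ clusters satisfies

$$\beta_k\le\Delta+D.\tag{13}$$

### B.1 Rebalancing a Partition

For $0<t\le1/2$, put $y_j=(1-t)n_j+t\mu$. By convexity,

$$\varphi(n_j)-\varphi(y_j)\ge t\varphi(n_j)\ge0.\tag{14}$$

**Lemma B.1.** There is a constant $C_1$, independent of $t$, with the following property. Let $x\ge0$, and let $E$ be a set of configurations with $k$ clusters on which

$$\Phi(\boldsymbol n)-\Phi(\boldsymbol y)\ge x+C_1(nD^2+nt^2\Delta^2+k).$$

Then $\mathbb P(E)\le e^{-x}Z_{n,k}$.

*Proof.* The fractional parts of the $y_j$ sum to an integer $p$. Among the noninteger coordinates, round the $p$ smallest up and the others down. This gives $\boldsymbol n'\in\mathcal C_n^k$ with $|n_j'-y_j|<1$.

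Let $g$ be convex and linear between integers. The rounding places the total fractional mass $p$ on the smallest available slopes of $g$. Together with Jensen's inequality, this gives

$$\sum_jg(n_j')\le\sum_jg(y_j)\le\sum_jg(n_j).$$

Hence $\boldsymbol n\preceq\boldsymbol n'$ and $\Phi(\boldsymbol n')\le\Phi(\boldsymbol y)$.

Let $\xi'$ have sizes $\boldsymbol n'$ and the same parameters as $\xi$. Then $D(\xi')\le D(\xi)+C(t\Delta+k/n)$. By (3), for $C_1$ large and $\xi\in E$,

$$\pi(\boldsymbol n)\le e^{-x}\,4^{-k}\,\pi(\boldsymbol n')\,e^{-C_0nD(\xi')^2}.$$

Given $n_j'$, the integer $n_j$ lies in an open interval of length at most four. So the map $\boldsymbol n\mapsto\boldsymbol n'$ is at most $4^k$-to-one. Integrate over the parameters and sum over $\boldsymbol n$. ∎

### B.2 Few Clusters Bias the Weights

**Lemma B.2.** Let $\tau=0$. There are constants $c>0$ and $C_2\ge1$ such that $n\beta_k^2\ge C_2k$ implies

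$$\mathbb P(K_n^+=k,\ D\le c\beta_k)\le e^{-cn\beta_k^2}Z_{n,k}.$$

*Proof.* Take $t=\min\{1/2,\,b/(160C_1)\}$. On $\{D\le t\beta_k\}$, (13) gives $\Delta\ge\beta_k/2$ and $D\le2t\Delta$. By (11) and (14),

$$\begin{aligned}\Phi(\boldsymbol n)-\Phi(\boldsymbol y)-C_1(nD^2+nt^2\Delta^2+k)&\ge\Big(\frac{tb}{16}-5C_1t^2\Big)n\Delta^2-(b+C_1)k\\&\ge\frac{tb}{128}\,n\beta_k^2-(b+C_1)k.\end{aligned}$$

For large $C_2$, this is at least $tb\,n\beta_k^2/256$. Apply Lemma B.1. ∎

### B.3 Many Clusters Inflate the Components

**Lemma B.3.** Let $0\le\tau<1$. There is $c_0>0$ such that, for all $k\le n$,

$$\mathbb P\big(K_n^+=k,\ D\le c_0\sqrt{k/n}\big)\le2e^{-k}Z_{n,k}.$$

*Proof.* Choose $r>0$ so that the ball $B(a_i,r)$ lies in $U_i$ for each $i$. Let $\varrho$ be the ratio of the upper and lower bounds on the density of $P_0$. Choose $R>1$ with $R^{d/2}\ge2\varrho e^2$. Call a cluster *near* if its parameter is within $r/R$ of a true atom, and *far* otherwise. Split the event into $E_1$, where at least $k/2$ clusters are near, and the remainder $E_2$. The constant $c_0\le1$ is chosen last.

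*The set $E_1$.* Form $\xi'$ by replacing each near parameter $\theta_j\in B(a_i,r/R)$ with $a_i+R(\theta_j-a_i)$. The cell masses are unchanged, and the second moments grow by a factor of at most $R^2$. The new first moment in a cell is $R$ times the old one, minus $R-1$ times the contribution of the far clusters. That contribution is at most $R/r$ times the second moment. Hence $D(\xi')\le CD(\xi)$, and for small $c_0$ we have $C_0nD(\xi')^2\le k$.

For each of the at most $2^k$ sets of near indices, the map is injective with Jacobian at least $R^{dk/2}$. It changes the prior density by a factor of at most $\varrho^k$. A change of variables gives

$$\mathbb P(E_1)\le e^k\int_{E_1}e^{-C_0nD(\xi')^2}d\mathbb P(\xi)\le e^k(2\varrho R^{-d/2})^kZ_{n,k}\le e^{-k}Z_{n,k}.$$

*The set $E_2$.* Let $\mu_0\ge25$ be a large constant, and require $c_0(R/r)^2\le1/(4\sqrt{\mu_0})$. The far clusters have total size at most

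$$nD(R/r)^2\le(k/4)\sqrt{\mu/\mu_0}.$$

There are more than $k/2$ of them, and each is nonempty. So $E_2$ is empty unless $\mu\ge\mu_0$. The same bound shows that at least $k/4$ clusters have $n_j\le\sqrt\mu$.

Rebalance with $t=\mu^{-1/2}$. Each of these small clusters has $y_j\le2\sqrt\mu$ and $y_j-n_j\ge\sqrt\mu/2$. Keeping the terms $2\sqrt\mu+1\le u\le4\sqrt\mu$ in (10) shows that $\varphi$ has slope at most $-c\mu^{-\tau/2}$ on $[1,2\sqrt\mu]$. Using (14) for the other clusters, we obtain

$$\Phi(\boldsymbol n)-\Phi(\boldsymbol y)\ge c\,k\,\mu^{(1-\tau)/2},$$

with $c$ independent of $\mu_0$ and $c_0$. Meanwhile $nD^2+nt^2\Delta^2+k\le6k$. For large $\mu_0$, Lemma B.1 applies with $x=k$ and gives $\mathbb P(E_2)\le e^{-k}Z_{n,k}$. ∎

## C. Proofs of Theorems

By Lemma A.1, we may replace $\mathrm{err}_n$ by $D$ throughout.

### C.1 Proof of Lemma 2.1

(a) The set $\{w:\beta_k(w)<k^{-\nu-\eta}\}$ has measure at most $Ck^{m-1}k^{-(\nu+\eta)(m-1)}=Ck^{-1-\eta(m-1)}$. Apply the Borel–Cantelli lemma for rational $\eta>0$, and discard the rational vectors $w$.

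(b) Typicality gives $\min_{k\le N}\beta_k\ge N^{-\nu-o(1)}$. Dirichlet's simultaneous approximation theorem, applied to $w_1,\dots,w_{m-1}$, gives for large $N$ some $k\le N$ with $k\beta_k\le CN^{-1/(m-1)}$. Typicality forces $k=N^{1-o(1)}$, so $\beta_k\le N^{-\nu+o(1)}$. The formula for $r_n$ follows by splitting the minimum in (2) at $N=n^{1/(1+2\nu)}$.

(c) Rounding gives $\beta_k\le m/k$, and hence the upper bound. For the lower bound, put $\epsilon=n^{-1/3}$ and take

$$w=(1/m+\epsilon,\ 1/m-\epsilon,\ 1/m,\dots,1/m).$$

If $k\le1/(2m\epsilon)$, then $\ell_1/k$ either equals $1/m$ or differs from it by at least $2\epsilon$. So $\beta_k\ge\epsilon$. For larger $k$ we have $\sqrt{k/n}\ge\epsilon/\sqrt{2m}$.

(d) Every $\beta_k$ is positive, and $nr_n^2\ge\min_k(n\beta_k^2+k)$. ∎

### C.2 Proof of Theorem 3.2

(Lower bound) Put $\rho_k=\beta_k+\sqrt{k/n}$. Use Lemma B.2 when $n\beta_k^2\ge C_2k$, in which case $\rho_k\asymp\beta_k$. Use Lemma B.3 otherwise, in which case $\rho_k\asymp\sqrt{k/n}$. In both cases,

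$$\mathbb P(K_n^+=k,\ D\le c\rho_k)\le2e^{-cn\rho_k^2}Z_{n,k}.$$

The sum over $k$ is at most $2e^{-cnr_n(w)^2}Z_n=o(Z_n)$. Proposition A.3(a) gives (5).

(Upper bound) Let $k\le\sqrt n$. Summing (12) over $\mathcal C_n^k$ and using diffuseness gives $\pi(\boldsymbol n^\circ)\ge n^{-Ck}$. Let $\ell$ attain $\beta_k$. For each $i$, place $\ell_i$ of the parameters within $n^{-1/2}$ of $a_i$. This has probability at least $n^{-Ck}$, and it gives $D\le\beta_k+k/n+Cn^{-1/2}$. Therefore

$$\log(1/Z_n)\le C(n\beta_k^2+k\log n).\tag{15}$$

By Lemma 2.1(c), the minimizer in $r_{n/\log n}(w)$ is at most $\sqrt n$ for large $n$. With this $k$, the right side of (15) is at most $Cn\,r_{n/\log n}(w)^2$. Also $n\,r_{n/\log n}(w)^2\ge\log n$. Apply Proposition A.3(b). ∎

### C.3 Proof of Proposition 3.3

These are Gibbs partitions with $W_s=\Gamma(s-\sigma)/\Gamma(1-\sigma)$ for a finite $\sigma<1$. Their explicit EPPFs give $n!V_{n,m}\ge n^{-C}$ and $W_s/s!\ge n^{-C}$ for $s\le n$. So $\pi(\boldsymbol n)\ge n^{-C}$ on $\mathcal C_n^m$. Choose $n_i=nw_i+O(1)$ and $|\theta_i-a_i|\le n^{-1/2}$. This gives $Z_n\ge n^{-C}$, and Proposition A.3(b) applies. ∎

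### C.4 Proof of Theorem 3.4

Constants may now depend on $w$. From $\gamma=(1-\tau)/(1-\tau+2\nu)$ we obtain

$$1-\tau-(2\nu-\tau)\gamma=\gamma,\qquad\nu\gamma\le(1-\gamma)/2,\qquad\gamma<1/3.\tag{16}$$

It suffices to consider small $\eta>0$.

(Upper bound on the error) We claim that, for $k\le\sqrt n$ with $\beta_k\le\min_iw_i/2$,

$$\log(1/Z_n)\le C(n^{1-\tau}k^\tau\beta_k^2+k\log n).\tag{17}$$

In case (i) this is (15).

In case (ii), use the function $\varphi$ constructed after (4). Its second differences are also at most $Cs^{-1-\tau}$. Up to an affine function, it differs from $\log(s!/W_s)$ by a bounded amount. Hence

$$\pi(\boldsymbol n)\ge e^{-Ck-\Phi(\boldsymbol n)}\pi(\boldsymbol n^\circ)\ge n^{-Ck}e^{-\Phi(\boldsymbol n)}.$$

Let $\ell$ attain $\beta_k$. For each $i$, give $\ell_i$ clusters the size $nw_i/\ell_i$, and round the sizes so that their sum is $n$. Before rounding, these sizes lie in $[2\mu/3,2\mu]$ and equal $\mu\{1+O(\beta_k)\}$. So

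$$\Phi(\boldsymbol n)\le Ck\mu^{-1-\tau}(\mu\beta_k+1)^2\le C(\mu^{-\tau}n\beta_k^2+k).$$

Placing the parameters within $n^{-1/2}$ of the corresponding atoms gives $D\le k/n+Cn^{-1/2}$. This proves (17).

Apply (17) with the $k\le n^\gamma$ supplied by Lemma 2.1(b). By (16),

$$\log(1/Z_n)\le n^{\gamma+o(1)}.\tag{18}$$

Proposition A.3(b) now gives, a posteriori,

$$D\le n^{-(1-\gamma)/2+\eta/3}.\tag{19}$$

(Lower bound on the number of clusters) Suppose that (19) holds and $k\le n^{\gamma-\eta}$. By typicality and (16), $\beta_k\ge n^{-\nu\gamma+\nu\eta-o(1)}\ge2D$ for large $n$. So $\Delta\ge\beta_k/2$ by (13). Since $2\nu-\tau>1$, (11) and (16) give

$$\Phi(\boldsymbol n)\ge c\,n^{1-\tau}k^\tau\beta_k^2-bk\ge n^{\gamma+(2\nu-\tau)\eta-o(1)}\ge n^{\gamma+\eta}.$$

By (12), all such configurations together have prior probability at most $\exp(-n^{\gamma+\eta}/2)$. This is $o(Z_n)$ by (18). Hence $K_n^+>n^{\gamma-\eta}$ a posteriori.

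(The other two bounds) Sum Lemma B.3 over $k>n^{\gamma-\eta}$ and apply Proposition A.3(a). This gives $D>c_0\sqrt{K_n^+/n}$ a posteriori. The lower bound on $K_n^+$ then yields $D\ge n^{-(1-\gamma)/2-\eta}$. The bound (19) yields $K_n^+\le n^{\gamma+\eta}$.

(Equal sizes) Suppose that $n^{\gamma-\eta}\le k\le\sqrt n$ and $\Delta>\eta$. Then (11) gives $\Phi(\boldsymbol n)\ge ckn^{(1-\tau)/2}$ for large $n$. By (12), this event has prior probability at most $\exp(-cn^{\gamma-\eta+(1-\tau)/2})$. This is $o(Z_n)$ when $\eta<(1-\tau)/2$. ∎

### C.5 Proof of Theorem 4.1

In this proof $G=K^{-1}\sum_{j\le K}\delta_{\theta_j}$ and $D=D(G)$. Under the model, the data are independent with density $f_G$ given $G$. Put $\gamma=(m-1)/(3m-1)$.

*Step 1: orders of magnitude.* The quadratic form $\Psi$ is positive definite. Indeed, suppose that the bracket in its definition vanishes almost everywhere. Integrating against bounded functions and using (M3) shows that the corresponding combination of values and derivatives vanishes on all of $C^2(\Theta)$. All its coefficients are then zero.

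Hence $Q(v)\asymp|v|^2$, and the minimum defining $Q(v)$ is attained at a point $(u,S)$ of norm $O(|v|)$. Lemma 2.1(b) gives $J_n^*=n^{\gamma+o(1)}$. Put

$$\varepsilon_n=(J_n^*/n)^{1/2},\qquad\bar K=\frac{3J_n^*}{\lambda\log n}.$$

Since $\gamma<1/3$ and $\lambda=d(1-\gamma)/4$,

$$\bar K\varepsilon_n\to0,\qquad\frac d2\log\frac1{\varepsilon_n}=(\lambda+o(1))\log n.\tag{20}$$

*Step 2: the likelihood.* Fix $H>0$, and consider $G$ with $K\le\bar K$ and $D\le H\varepsilon_n$. Put $z=f_G/f_*-1$. Then

$$|\log(1+z)-z+z^2/2|\le M|z|^3\le CM^4D^3,$$

and $|\mathbb E_nz|\le C\|e_n\|_{C^2}D=O_P(n^{-1/2})D$.

The difference $\mathbb E_nz^2-\int z^2f_*$ is the integral, against $(G-G_*)^{\otimes2}$, of the centered empirical mean of $f_\theta f_{\theta'}/f_*^2$. By the uniform law of large numbers, this function and its derivatives of order at most two in each variable tend to zero uniformly. Applying (7) in each variable bounds the difference by $o_P(1)D^2$.

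Every $\theta_j$ is within $\sqrt{KD}=o(1)$ of its nearest true atom. Put

$$v=\ell/K-w,\qquad u_i=\int_{U_i}(\theta-a_i)\,dG,\qquad S_i=\int_{U_i}(\theta-a_i)(\theta-a_i)^\top dG.$$

By Taylor's theorem, $f_G-f_*$ equals the bracket in $\Psi(v,u,S)$ up to an error $O(Mf_*D\sqrt{KD})$. Since $n\varepsilon_n^2=J_n^*\to\infty$, we conclude that, uniformly over these $G$,

$$\sum_{i=1}^n\log\frac{f_G}{f_*}(X_i)=-\frac n2\Psi(v,u,S)+o_P(J_n^*).\tag{21}$$

*Step 3: lower bound on the marginal likelihood.* Let $\ell$ minimize $J_n$, and put $K=|\ell|$ and $v=\ell/K-w$. Then $K\le\bar K$ and $|v|=O(\varepsilon_n)$. As $w$ is typical, $K\to\infty$, and so every $\ell_i\to\infty$. Let $(u^*,S^*)=O(\varepsilon_n)$ attain $Q(v)$. Put $\zeta=(\varepsilon_n/\log n)^{1/2}$. Choose the $\ell_i$ parameters in $U_i$ as follows.

- Place $2d$ of them within $1/n$ of the points $a_i\pm(KS_i^*/2)^{1/2}e_p$, where $e_1,\dots,e_d$ is the standard basis.
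- Place $\ell_i-2d-1$ of them in $B(a_i,\zeta)$, subject to the sum $x_i$ of their displacements from $a_i$ having norm at most $2\zeta\sqrt K$. By Chebyshev's inequality, this constraint retains at least three quarters of the volume.
- Place the last one within $1/n$ of $a_i+Ku_i^*-x_i$.

By (20), all these points lie in $U_i$ for large $n$. The first moment is $u_i^*+O(1/n)$. The second moment is $S_i^*+O(\zeta^2+K\varepsilon_n^2+1/n)=S_i^*+o(\varepsilon_n)$. Hence $D=O(\varepsilon_n)$ and $\Psi=Q(v)+o(\varepsilon_n^2)$.

Given $K$, the prior probability of this set is at least

$$n^{-C}(c\zeta^d)^K=\exp\{-(\lambda+o(1))K\log n\}.$$

By (21), the marginal likelihood divided by $\prod_if_*(X_i)$ is therefore at least

$$\exp\{-(1+o_P(1))J_n^*\}.\tag{22}$$

*Step 4: localization.* The proof of Proposition A.3 applies with (22) as the bound on the denominator. Its testing argument gives $D\le H\varepsilon_n$ a posteriori for some constant $H$. Its Markov argument shows that any event of prior probability at most $e^{-2J_n^*}$ has vanishing posterior probability. This includes events involving the allocation.

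Given $K$, there are $m^K$ assignments of the parameters to cells. For each of them, $D\le H\varepsilon_n$ confines the parameters to a ball of radius $\sqrt{HK\varepsilon_n}$ in $\mathbb R^{dK}$. A ball of radius $R$ in $\mathbb R^N$ has volume at most $(2\pi eR^2/N)^{N/2}$. Thus, uniformly in $K$,

$$\mathbb P(D\le H\varepsilon_n\mid K)\le(C\varepsilon_n)^{dK/2}=\exp\{-(\lambda+o(1))K\log n\}.\tag{23}$$

It follows that $K\le\bar K$ a posteriori. Also $\mathbb P(K_n^+<K\le\bar K)\le\bar Ke^{-n/\bar K}\le e^{-2J_n^*}$ for large $n$. So $K_n^+=K$ a posteriori.

*Step 5: conclusion.* Fix $\ell$ with $|\ell|\le\bar K$. By (21), (23) and $\Psi\ge Q$, the parameters with these counts and $D\le H\varepsilon_n$ contribute at most $\exp\{-J_n(\ell)+o_P(J_n^*)\}$ to the normalized marginal likelihood, uniformly in $\ell$. There are at most $n^m=e^{o(J_n^*)}$ such vectors. By Step 4, they account for a fraction $1-o_P(1)$ of the marginal likelihood. Comparison with (22) proves both assertions. ∎

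### C.6 Proof of Corollary 4.2

Let $F_j$ be the Fibonacci numbers. We use the following classical facts.

- $|p/k-w_1|\ge c/k^2$ for every fraction $p/k$.
- The fractions $F_{j-1}/F_j$ approach $w_1$ from alternating sides, monotonically on each side, with error $O(F_j^{-2})$.
- $|F_{j-1}F_{j+2}-F_jF_{j+1}|=1$ and $F_{j+2}\le3F_j$.

The first two facts show that $w$ is typical and that $J_n^*\asymp n^{1/5}(\log n)^{4/5}$. They also show that $J_n(\ell)\le2J_n^*$ forces $K=|\ell|\asymp(n/\log n)^{1/5}$ and $\ell_1/K\to w_1$. Theorem 4.1 therefore gives the order of $K_n^+$. The lower bound on the error follows from (5), since $\beta_K\ge c/K^2$. The upper bound follows from Theorem 3.2(b), since $r_t(w)=O(t^{-2/5})$.

Now let $J_n(\ell)\le2J_n^*$. For some $j$ tending to infinity with $n$, the fraction $\ell_1/K$ lies between $F_{j-1}/F_j$, inclusive, and $F_{j+1}/F_{j+2}$, exclusive. By the determinant identity,

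$$(\ell_1,K)=x\,(F_{j-1},F_j)+y\,(F_{j+1},F_{j+2})$$

for integers $x\ge1$ and $y\ge0$.

Suppose that $(x,y)\ne(1,0)$. If $y=0$, replace $(\ell_1,K)$ by $(F_{j-1},F_j)$. If $y\ge1$, replace it by $(F_{j+1},F_{j+2})$. In both cases the new denominator is at most $3K/4$, and the new fraction is on the same side of $w_1$ and no farther from it.

The first term of (6) does not increase, because $Q$ is positively homogeneous of degree two. The last term does not increase, because $q$ is eventually nonincreasing. The middle term falls by at least $\lambda K(\log n)/4\ge cJ_n^*$. Thus $J_n(\ell)\ge(1+c)J_n^*$, which Theorem 4.1 excludes a posteriori. Hence $(x,y)=(1,0)$, and $K_n^+=F_j$. ∎
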